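# Consistency of Ranking Median Regression: A Short Proof through Pooled Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

This article concerns the prediction of a random permutation $\Sigma$ from an input variable $X$ under the Kendall $\tau$ loss. Clémençon, Korba and Sibony proved that consistent rules are obtained by aggregating the training rankings within the cells of a data-dependent partition. We give a short, self-contained proof of their theorem. For each pair of items, we pool the cells in which one item is clearly preferred and yet fails to win the local vote. The vote also fails on their union, so one symmetrization inequality shows that this union has small mass. The argument treats the Kemeny rule and its Borda-based variant together, gives an explicit bound, and needs no lower bound on the mass of the cells. Short proofs of the accompanying approximation and nearest-neighbor theorems are also provided.

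**Keywords:** Consensus ranking, data-dependent partitions, Kemeny median, local learning, majority vote, nearest neighbors, symmetrization

## 1. Introduction

Suppose that we observe the features $X$ of an individual and wish to guess the order $\Sigma$ in which she ranks $n$ items. A natural method is to split the feature space into cells, possibly using the training data, and to predict on each cell a consensus of the rankings observed there. The general consistency theorem of Clémençon, Korba and Sibony (2018), abbreviated CKS below, says that this works when the cells shrink and the partitions are not too complex (Theorem 12 in the arXiv version, whose numbering we use). Their proof passes through the true Kemeny medians of the cells. It combines a perturbation lemma for medians, an approximation theorem, a decomposition of the ratios that estimate the local pairwise probabilities, and a quoted $L_1$ deviation inequality for families of partitions. A second argument then handles the variant of the rule that is easy to compute. We show that these steps can be bypassed. The outcome of a pairwise vote is the sign of a difference of counts, and counts, unlike ratios, add up over cells. It is therefore enough to control one set per ordered pair of items, and no individual cell has to be estimated well.

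Section 2 sets up the problem and discusses earlier work. The consistency theorem is stated in section 3, with the only lemma it requires. Section 4, on which section 3 does not depend, revisits the approximation and nearest-neighbor theorems of CKS. The proofs are collected in the Appendix.

## 2. Preliminaries

We first isolate the one property of consensus rankings that matters for consistency, and then describe the predictive problem. In what follows, $n\ge 2$, $m=n(n-1)/2$, and $\mathfrak S_n$ is the set of permutations of $\{1,\ldots,n\}$, with $\sigma(i)$ the rank of item $i$. We write $\mathbb I\{\mathcal E\}$ for the indicator of an event $\mathcal E$ and $\#E$ for the size of a finite set $E$.

### 2.1 Consensus Ranking and Pairwise Majorities

The Kendall distance $d_\tau(\sigma,\sigma')\le m$ counts the pairs that $\sigma$ and $\sigma'$ order differently. If $\Sigma$ has distribution $P$ and $p_{i,j}=\mathbb P\{\Sigma(i)<\Sigma(j)\}$, then

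$$L_P(\sigma):=\mathbb E[d_\tau(\Sigma,\sigma)]=\sum_{(i,j):\ \sigma(i)<\sigma(j)}(1-p_{i,j}).\tag{1}$$

The minimizers of $L_P$ are the *Kemeny medians* of $P$, and the minimum is denoted by $L_P^*$.

**Definition 1** *A permutation $\sigma$ is the majority ranking of $P$ if $p_{i,j}>1/2$ whenever $\sigma(i)<\sigma(j)$. It is then denoted by $\sigma_P^*$. The set of distributions having a majority ranking is denoted by $\mathcal T$.*

Thus $P\in\mathcal T$ exactly when no $p_{i,j}$ equals $1/2$ and the relation $p_{i,j}>1/2$ is transitive. This is *strict stochastic transitivity*, and $\sigma_P^*$ is the Copeland ranking of Korba et al. (2017). It is the unique Kemeny median: each pair contributes either $1-p_{i,j}$ or $p_{i,j}$ to (1), and only $\sigma_P^*$ selects the smaller value for every pair.

An aggregation procedure is *majority-consistent* if it returns $\sigma_P^*$ whenever its input $P$ belongs to $\mathcal T$. This is a classical Condorcet-type requirement; see Young and Levenglick (1978), and Lederer (2026) for the terminology. Both procedures used by CKS satisfy it:

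- any choice of a Kemeny median does, by the observation above;
- the *pseudo-median*, which is $\sigma_P^*$ if $P\in\mathcal T$ and a Borda ranking otherwise, does by definition.

### 2.2 Ranking Median Regression

Let $X$ have distribution $\mu$ on a Borel set $\mathcal X\subset\mathbb R^d$, equipped with any norm. Let $P_x$ be the conditional distribution of $\Sigma$ given $X=x$, with pairwise probabilities $p_{i,j}(x)$, and put

$$H(x)=\min_{i\ne j}|p_{i,j}(x)-1/2|.$$

The risk of a measurable rule $s:\mathcal X\to\mathfrak S_n$ is $\mathcal R(s)=\int L_{P_x}(s(x))\,\mu(dx)$. Its minimum $\mathcal R^*$ is attained by a rule $s^*$ that selects a Kemeny median of $P_x$ at each $x$. Since $0\le L_P\le m$,

$$0\le \mathcal R(s)-\mathcal R^*\le m\,\mu\{x:\ s(x)\ne s^*(x)\}.\tag{2}$$

**Assumption 1** *For $\mu$-almost every $x$, $P_x\in\mathcal T$. In particular, $H(X)>0$ almost surely.*

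**Assumption 2** *There is $M\in(0,\infty)$ such that $\sum_{i<j}|p_{i,j}(x)-p_{i,j}(x')|\le M\|x-x'\|$ for all $x,x'\in\mathcal X$.*

The training sample $\mathcal D_N=((X_k,\Sigma_k))_{k\le N}$ consists of independent copies of $(X,\Sigma)$, and is independent of that pair.

### 2.3 Pairwise Reductions and Partitioning Rules

Learning a ranking through its pairwise comparisons is a well-established idea, see Fürnkranz and Hüllermeier (2003). Clémençon and Vogel (2020) and Fotakis et al. (2022) use it, for empirical risk minimizers under noise conditions, to bound the probability of missing $s^*(X)$ by a sum of binary error probabilities. Our union bound over pairs is the same device. Korba et al. (2018) instead reduce the Kemeny rule to least-squares regression.

For data-dependent partitions, the classification and regression problems left by such reductions are the subject of Lugosi and Nobel (1996) and Nobel (1996). These works, the closest to ours after CKS, already require no minimum cell size. Quoting them would only move the difficulty elsewhere, and we use none of their results. Our contribution is the direct argument by pooling, which involves no estimate of a regression function.

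## 3. Consistency of Local Consensus Rules

**Statistical setting.** A partitioning rule $\pi_N$ maps each sample of size $N$ to a finite or countable Borel partition of $\mathcal X$. It may use the rankings as well as the inputs. Put $\mathcal P_N=\pi_N(\mathcal D_N)$ and let $\delta_N$ be the supremum of the diameters of its cells. Let $\mathcal A_N$ be the class of sets that are unions of cells of some partition in the range of $\pi_N$. Its shatter coefficient is

$$\Delta_N=\max_{x_1,\ldots,x_N\in\mathcal X}\#\big\{(\mathbb I\{x_k\in A\})_{k\le N}:\ A\in\mathcal A_N\big\}.$$

A *local consensus rule* $s_N$ predicts, on each cell $\mathcal C\in\mathcal P_N$, the output of a majority-consistent procedure applied to the empirical distribution $\widehat P_{\mathcal C}$ of the $\Sigma_k$ with $X_k\in\mathcal C$. Its value on cells without data is arbitrary. As usual, the sets and functions built from the partition are taken to be jointly measurable in $x$ and the sample.

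**Votes.** For $i\ne j$, let $Y=+1$ if $\Sigma(i)<\Sigma(j)$ and $Y=-1$ otherwise, and define $Y_k$ from $\Sigma_k$ in the same way. The observed and expected leads of $i$ over $j$ on a Borel set $A$ are

$$\widehat v_{i,j}(A)=\frac1N\sum_{k=1}^NY_k\,\mathbb I\{X_k\in A\},\qquad v_{i,j}(A)=\mathbb E[Y\,\mathbb I\{X\in A\}]=\int_A(2p_{i,j}-1)\,d\mu .$$

Both are additive in $A$. Moreover, $\widehat v_{i,j}(\mathcal C)>0$ means that $\mathcal C$ contains data and that a strict majority of its rankings put $i$ before $j$.

**Lemma 2** *For any $i\neq j$ and any set $A=A(\mathcal D_N)$ chosen in $\mathcal A_N$ from the data,*

$$\mathbb E\big[v_{i,j}(A)-\widehat v_{i,j}(A)\big]\le 2\sqrt{\frac{2\log\Delta_N}{N}}.$$

This bound is standard. It combines the symmetrization of Vapnik and Chervonenkis (1971) with the maximal inequality for finite classes, see Massart (2000). The Appendix gives its short proof in full, symmetrizing the data-dependent set directly as in Steinke and Zakynthinou (2020).

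**Theorem 3** (CONSISTENCY) *Under Assumptions 1 and 2, every local consensus rule satisfies, for all $N\ge1$ and $h>0$,*

$$\mathbb P\{s_N(X)\ne s^*(X)\}\le\mathbb P\{H(X)<h+M\delta_N\}+\frac{n(n-1)}{h}\sqrt{\frac{2\log\Delta_N}{N}}.\tag{3}$$

*If moreover, as $N\to\infty$,*

*(i) $(\log\Delta_N)/N\to0$, and*

*(ii) $\delta_N\to0$ in probability,*

*then $\mathcal R(s_N)\to\mathcal R^*$ in $L_1$, hence in probability.*

**Remark 4** (ON THE ORIGINAL STATEMENT) *Theorem 12 of CKS assumes that $\mathcal X$ is compact, that $P_x\in\mathcal T$ for all $x$, and that Assumption 2, (i) and (ii) hold. It also requires $1/\kappa_N=o_{\mathbb P}(\sqrt{N/\log\Delta_N})$, where $\kappa_N=\inf_{\mathcal C\in\mathcal P_N}\mu(\mathcal C)$. It concludes that $\mathcal R(s_N)\to\mathcal R^*$ in probability for local Kemeny medians, and also for local pseudo-medians if $\inf_xH(x)>0$. Both procedures are majority-consistent, so both assertions are special cases of Theorem 3.*

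**Remark 5** (ON TIES) *If $p_{i,j}$ is continuous and never equals $1/2$, then $p_{i,j}-1/2$ has constant sign on each connected component of $\mathcal X$. On $[0,1]^d$, the original hypotheses therefore force $s^*$ to be constant. Our proof makes no use of this degeneracy, and Assumption 1 allows genuine decision boundaries. An example is $n=2$, $X$ uniform on $[0,1]$ and $p_{1,2}(x)=x$.*

## 4. Piecewise Constant Approximation and Nearest-Neighbor Rules

For completeness, we also recover Theorems 9 and 13 of CKS. Their second assertions use the following condition.

**Assumption 3** *For all $x\in\mathcal X$, $P_x\in\mathcal T$, and $H_0:=\inf_xH(x)>0$.*

### 4.1 Approximation

Let $\mathcal P$ be a finite partition whose cells have positive mass and diameter at most $\delta$. Let $P_{\mathcal C}$ be the distribution of $\Sigma$ given $X\in\mathcal C$.

**Theorem 6** *Under Assumption 2, any rule $s_{\mathcal P}$ of minimum risk among those constant on the cells of $\mathcal P$ satisfies $\mathcal R(s_{\mathcal P})-\mathcal R^*\le M\delta$. If Assumption 3 also holds and $P_{\mathcal C}\in\mathcal T$, then $d_\tau(\sigma^*_{P_x},\sigma^*_{P_{\mathcal C}})\le M\delta/H_0$ for every $x$ in the cell $\mathcal C$.*

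The first assertion needs no transitivity, and its proof avoids the factor $2$ that the perturbation lemma of CKS introduces. The second is proved as in CKS.

### 4.2 Nearest Neighbors

For $1\le k\le N$, let $\widehat P(x)$ be the empirical distribution of the rankings attached to the $k$ inputs closest to $x$, with distance ties broken by index. Let $s_{k,N}(x)$ be a Kemeny median of $\widehat P(x)$. Let $\widetilde s_{k,N}(x)$ be the output of any majority-consistent procedure applied to $\widehat P(x)$.

**Theorem 7** *Suppose that Assumption 2 holds and that the support of $\mu$ has diameter $b<\infty$. For every $d\ge1$,*

$$\mathbb E[\mathcal R(s_{k,N})]-\mathcal R^*\le\beta:=\frac m{\sqrt k}+6Mb\Big(\frac kN\Big)^{1/d}.$$

*If Assumption 3 also holds, then $\mathbb E[\mathcal R(\widetilde s_{k,N})]-\mathcal R^*\le m\beta/(2H_0)$.*

These bounds imply (29) and (30) of CKS with $c_1=9b^2$, without the restriction $d\ge3$. The bias–variance split in the proof follows theirs. The lemma on neighbor distances that they quote is replaced by a classical packing argument; see Liitiäinen et al. (2008) and Chapter 2 of Biau and Devroye (2015) for bounds of this kind.

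## 5. Conclusion and Perspectives

The consistency of local consensus rules rests on two facts. The aggregation procedure follows the pairwise majorities whenever they form a ranking, and a vote that fails in each of several cells fails on their union. No other property of Kemeny medians or Borda counts is involved, so the theorem applies equally to any other majority-consistent procedure. As in CKS, the shrinking of the cells is a hypothesis. Establishing it for a given greedy tree construction is a separate question.

## Appendix

**Proof of Lemma 2**

Take an independent copy $\mathcal D'_N$ of the sample and independent uniform signs $\varepsilon_1,\ldots,\varepsilon_N$. Exchange the $k$-th observations of the two samples whenever $\varepsilon_k=-1$, and let $B\in\mathcal A_N$ be the set $A(\cdot)$ computed from the resulting first sample. The exchanges preserve the joint distribution of the samples, so

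$$N\,\mathbb E[v_{i,j}(A)-\widehat v_{i,j}(A)]=\mathbb E\sum_k\big(Y'_k\mathbb I\{X'_k\in A\}-Y_k\mathbb I\{X_k\in A\}\big)=\mathbb E\sum_k\varepsilon_k\big(Y'_k\mathbb I\{X'_k\in B\}-Y_k\mathbb I\{X_k\in B\}\big).$$

Condition on $\mathcal D_N$ and $\mathcal D_N'$. As $\varepsilon$ varies, each of the vectors $(Y'_k\mathbb I\{X'_k\in B\})_k$ and $(-Y_k\mathbb I\{X_k\in B\})_k$ ranges over a set $W\subset[-1,1]^N$ with $\#W\le\Delta_N$. For such a set and any $\lambda>0$, Jensen's inequality and $\cosh t\le e^{t^2/2}$ give

$$\mathbb E\max_{w\in W}\langle\varepsilon,w\rangle\le\frac1\lambda\log\sum_{w\in W}\mathbb E\,e^{\lambda\langle\varepsilon,w\rangle}\le\frac{\log\Delta_N}\lambda+\frac{N\lambda}2.$$

The infimum over $\lambda$ is $\sqrt{2N\log\Delta_N}$. Add the two contributions and divide by $N$. ∎

**Proof of Theorem 3**

For $i\ne j$, let $A_{i,j}\in\mathcal A_N$ be the union of the cells $\mathcal C\in\mathcal P_N$ such that

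$$p_{i,j}\ge1/2+h\ \text{ throughout }\mathcal C\qquad\text{and}\qquad\widehat v_{i,j}(\mathcal C)\le0.$$

Summing over these cells gives $v_{i,j}(A_{i,j})\ge2h\,\mu(A_{i,j})$ and $\widehat v_{i,j}(A_{i,j})\le0$. Hence, by Lemma 2,

$$\mathbb P\{X\in A_{i,j}\}=\mathbb E[\mu(A_{i,j})]\le\frac1h\sqrt{\frac{2\log\Delta_N}N}.\tag{4}$$

Now let $x$ lie in none of the $A_{i,j}$, with $P_x\in\mathcal T$ and $H(x)\ge h+M\delta_N$. Let $\mathcal C$ be its cell. If $s^*(x)$ puts $i$ before $j$, then $p_{i,j}(x)\ge1/2+H(x)$, so $p_{i,j}\ge1/2+h$ throughout $\mathcal C$ by Assumption 2. As $x\notin A_{i,j}$, this forces $\widehat v_{i,j}(\mathcal C)>0$. Thus $\mathcal C$ contains data and $s^*(x)$ is the majority ranking of $\widehat P_{\mathcal C}$, which gives $s_N(x)=s^*(x)$. Summing (4) over the $n(n-1)$ ordered pairs proves (3).

The first term on the right of (3) is at most $\mathbb P\{H(X)<2h\}+\mathbb P\{M\delta_N>h\}$. Under (i) and (ii), therefore,

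$$\limsup_{N\to\infty}\mathbb P\{s_N(X)\ne s^*(X)\}\le\mathbb P\{H(X)<2h\}.$$

The right side tends to $0$ as $h\downarrow0$, by Assumption 1. The conclusion follows from (2). ∎

**Proof of Theorem 6**

For distributions $P,Q$ with pairwise probabilities $p_{i,j},q_{i,j}$, put $\rho(P,Q)=\sum_{i<j}|p_{i,j}-q_{i,j}|$. By (1),

$$|L_P(\sigma)-L_Q(\sigma)|\le\rho(P,Q)\quad\text{for all }\sigma\in\mathfrak S_n.\tag{5}$$

Let $x\in\mathcal C$. Since $P_{\mathcal C}$ is an average of the $P_{x'}$ over $x'\in\mathcal C$, we have $\rho(P_x,P_{\mathcal C})\le M\delta$. Minimizing over $\sigma$ and using (5) gives $L^*_{P_{\mathcal C}}\le L^*_{P_x}+M\delta$. Integrating in $x$,

$$\mathcal R(s_{\mathcal P})=\sum_{\mathcal C\in\mathcal P}\mu(\mathcal C)L^*_{P_{\mathcal C}}\le\mathcal R^*+M\delta.$$

For the second assertion, each pair that $\sigma^*_{P_x}$ and $\sigma^*_{P_{\mathcal C}}$ order differently contributes at least $H_0$ to $\rho(P_x,P_{\mathcal C})\le M\delta$. ∎

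**Proof of Theorem 7**

Write $\rho=\rho(P_X,\widehat P(X))$. Applying (5) twice gives $L_{P_X}(s_{k,N}(X))\le L^*_{P_X}+2\rho$. Under Assumption 3, $\rho<H_0$ implies that $s^*(X)$ is the majority ranking of $\widehat P(X)$. By (2) and Markov's inequality, the expected excess risk of $\widetilde s_{k,N}$ is then at most $m\,\mathbb E[\rho]/H_0$. For both assertions, it remains to show that $2\,\mathbb E[\rho]\le\beta$.

Put $X_0=X$. For $0\le a\le N$, let $r_a$ be the distance from $X_a$ to its $k$-th nearest neighbor among the other $N$ points. Given $X_0,\ldots,X_N$, each pairwise probability of $\widehat P(X)$ is an average of $k$ independent Bernoulli variables, so its standard deviation is at most $1/(2\sqrt k)$. By Assumption 2, the absolute biases of these $m$ averages sum to at most $Mr_0$. Hence

$$\mathbb E[\rho]\le\frac m{2\sqrt k}+M\,\mathbb E[r_0].\tag{6}$$

No point belongs to more than $k$ of the open balls with center $X_a$ and radius $r_a/2$. Indeed, if $k+1$ of them met, the center $X_a$ of a largest one would have $k$ other points at distance strictly less than $r_a$. Almost surely, all these balls lie within distance $3b/2$ of $X_0$. Comparing volumes gives

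$$\sum_{a=0}^N(r_a/2)^d\le k\,(3b/2)^d.$$

The $r_a$ are identically distributed, so $\mathbb E[r_0]\le(\mathbb E[r_0^d])^{1/d}\le3b\,(k/N)^{1/d}$. Substituting in (6) completes the proof. ∎
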